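\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{mathtools}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\allowdisplaybreaks

\title{\LARGE \bf
A Short Proof of Approximate Optimality in\\
Mean Field Control with Environment States
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Mean field control replaces a cooperative problem with many agents by a single Markov decision process. For discrete-time systems with a common environment state, Cui, Tahir, Sinzger and Koeppl showed that the loss from this replacement vanishes as the population grows, assuming only continuous rewards and transitions, and even in comparison with asymmetric policies. In this work, we give a short proof of their result in full generality. Each agent draws in advance what it would do at every time and in every environment state. The finite agent objective is then exactly the expectation of one fixed continuous function at the average of these draws, and the mean field objective is the same function at the expected average. Bernstein's argument for the Weierstrass approximation theorem finishes the proof. No error has to be propagated through time, and symmetric and asymmetric policies are handled at once.
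\end{abstract}

\section{INTRODUCTION}
Cooperative control becomes hard as the number $N$ of agents grows. When the agents interact only through their empirical distribution, mean field control (MFC) offers a limiting problem whose size does not depend on $N$, see e.g. \cite{gast,gu}. Its use rests on approximate optimality: a solution of the limiting problem should be nearly optimal in all large finite systems.

Cui, Tahir, Sinzger and Koeppl \cite{cui} proved this for agents who jointly steer a random environment state. They first compare symmetric $N$-agent policies with the limit, and then compare asymmetric policies with symmetric ones. Each comparison is an induction over time, alternating between the law of the environment and its joint law with the empirical distribution.

Later works treat related models, often with richer dynamics, and obtain rates under Lipschitz assumptions. Mondal, Aggarwal and Ukkusuri \cite{mondal} expand the mean field value over paths of a global state and estimate a telescoping sum, for policies shared by all agents. Shared policies with a major agent are studied in \cite{m3fc}. Motte and Pham \cite{motte} allow asymmetric controls and compare Bellman operators, see also \cite{mekkaoui}. Closest to our setting, Bayraktar and Kara \cite{bayraktar} consider a common hidden state over a finite horizon. They compare an asymmetric policy profile directly with its mixture in the limiting model, as we will, and do so by coupling the two state processes and solving a recursive inequality. Like the simulation lemma of reinforcement learning \cite{kearns}, the proofs in \cite{mondal,motte,bayraktar} bound a one-step error and then control its accumulation. A different route, through exchangeability and de Finetti's theorem, is taken for stochastic teams in \cite{sanjari}.

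In this work we observe that the model of \cite{cui} needs neither route, since its finite agent and mean field objectives are
\begin{align} \label{eq:idea}
    \mathbb E[\Phi(\Gamma)] \quad \text{and} \quad \Phi(\mathbb E[\Gamma]),
\end{align}
where $\Gamma$ is an average of $N$ independent random elements of a compact convex set, and $\Phi$ is a continuous function depending on neither $N$ nor the policies. Both tools involved are classical. Drawing all contingent choices before play is Kuhn's passage from behavioral to mixed strategies \cite{kuhn}, and comparing the two expressions in \eqref{eq:idea} is Bernstein's proof of the Weierstrass theorem \cite{bernstein}. We are not aware of an earlier proof of approximate optimality that combines them in this way.

Our contributions are: (i) the exact representation \eqref{eq:idea}; and (ii) a single estimate derived from it which contains Theorem~1, Theorem~2 and Corollary~1 of \cite{cui} under their original hypotheses. The results themselves are due to \cite{cui}, and only the proof is offered as new. It uses nothing from the works above as a black box.

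\section{SCHEDULING SCENARIO}
The idea is easily seen in the motivating example of \cite{cui}. There, $N$ schedulers observe the fillings of some queues, receive access to a random subset of the queues, and choose where to send their jobs.

Suppose that each scheduler fills in a table before the system starts. The table has one line for every time and every possible vector of fillings, and each line records a sampled access set and a sampled destination. At run time, the scheduler only looks up the current line. This does not change the law of the system. The realized actions of different schedulers are dependent through the queues, but their tables are independent. Moreover, the queues respond only to the average table, which is nearly deterministic for large $N$. The law of large numbers can therefore be applied once, before any job has arrived.

\section{MEAN FIELD CONTROL}
We now recall the finite and the limiting model of \cite{cui}.

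\textbf{Notation.} \textit{For a finite set $\mathcal A$, let $\mathcal P(\mathcal A)$ be the simplex of probability vectors on $\mathcal A$ with the norm $\lVert \cdot \rVert_1$, and let $\delta_a$ be the point mass at $a$. Expectations of vectors and arrays are taken entry by entry. Time runs over $\mathbb N_0 = \{0,1,\ldots\}$, and empty products equal one.}

\subsection{Finite Agent Model}
The agent states $\mathcal X$, actions $\mathcal U$ and environment states $\mathcal X^0$ are finite sets. Put $\Delta \coloneqq \mathcal P(\mathcal X \times \mathcal U)$. We are given distributions $\mu_0 \in \mathcal P(\mathcal X)$ and $\mu^0_0 \in \mathcal P(\mathcal X^0)$, a kernel $P^0 \colon \mathcal X^0 \times \Delta \to \mathcal P(\mathcal X^0)$, a reward $r \colon \mathcal X^0 \times \Delta \to \mathbb R$ and a discount factor $\gamma \in (0,1)$.

A decision rule $h \in \mathcal H \coloneqq \mathcal P(\mathcal U)^{\mathcal X}$ induces the state-action distribution
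\begin{align*}
    (\mu_0 \otimes h)(x,u) \coloneqq \mu_0(x) \, h(u \mid x) \, .
\end{align*}
A policy is a sequence $\pi = (\pi_t)_{t \geq 0}$ of maps $\pi_t \colon \mathcal X^0 \to \mathcal H$, and $\Pi$ is the set of all policies. A profile $\boldsymbol \pi = (\pi^1, \ldots, \pi^N) \in \Pi^N$ assigns an arbitrary policy to each agent.

The environment starts from $x^{0,N}_0 \sim \mu^0_0$. At time $t$, each agent draws a fresh state from $\mu_0$ and then an action from its decision rule. That is, given $x^{0,N}_t$ and the past, the pairs
\begin{align} \label{eq:agents}
    (x^{i,N}_t, u^{i,N}_t) \sim \mu_0 \otimes \pi^i_t(x^{0,N}_t), \quad i = 1, \ldots, N,
\end{align}
are independent. With $\mathbb G^N_t \coloneqq \frac 1 N \sum_{i=1}^N \delta_{(x^{i,N}_t, u^{i,N}_t)}$, the environment then moves to $x^{0,N}_{t+1} \sim P^0(\cdot \mid x^{0,N}_t, \mathbb G^N_t)$. The objective is
\begin{align*}
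    J^N(\boldsymbol \pi) \coloneqq \mathbb E \left[ \sum_{t=0}^\infty \gamma^t r(x^{0,N}_t, \mathbb G^N_t) \right] \, .
\end{align*}

\begin{definition}[Pareto optimality]
A profile is called $\epsilon$-Pareto optimal if its objective is at least $\sup_{\boldsymbol \pi \in \Pi^N} J^N(\boldsymbol \pi) - \epsilon$.
\end{definition}

\subsection{Mean Field Model}
In the limiting model, a single policy $\pi \in \Pi$ sets the distribution $\mathbb G_t \coloneqq \mu_0 \otimes \pi_t(x^0_t)$, where $x^0_0 \sim \mu^0_0$ and $x^0_{t+1} \sim P^0(\cdot \mid x^0_t, \mathbb G_t)$. Its objective is
\begin{align*}
    J(\pi) \coloneqq \mathbb E \left[ \sum_{t=0}^\infty \gamma^t r(x^0_t, \mathbb G_t) \right] \, .
\end{align*}
To pass between the models, write $\boldsymbol \pi^N(\pi) \coloneqq (\pi, \ldots, \pi)$, and define the average $\hat \pi \in \Pi$ of a profile $\boldsymbol \pi$ by
\begin{align*}
    \hat \pi_t(s) \coloneqq \frac 1 N \sum_{i=1}^N \pi^i_t(s), \quad s \in \mathcal X^0 \, .
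\end{align*}

As in \cite{cui}, there is only one assumption.

\begin{assumption}[Continuity] \label{ass}
For every $s \in \mathcal X^0$, the maps $\nu \mapsto r(s, \nu)$ and $\nu \mapsto P^0(\cdot \mid s, \nu)$ are continuous on $\Delta$.
\end{assumption}

In particular, $R \coloneqq \max |r|$ is finite, since $\Delta$ is compact.

\section{APPROXIMATE OPTIMALITY}
A \emph{table} $g$ lists one distribution $g_t(s) \in \Delta$ for every $t \geq 0$ and $s \in \mathcal X^0$. The set of tables $\mathcal K \coloneqq \Delta^{\mathbb N_0 \times \mathcal X^0}$ is a countable product of simplices, hence compact under the product metric
\begin{align*}
    d(g, g') \coloneqq \sum_{t=0}^\infty \gamma^t \sum_{s \in \mathcal X^0} \lVert g_t(s) - g'_t(s) \rVert_1 \, .
\end{align*}
Let $\Phi(g)$ be the expected discounted reward of the environment when it is driven by the table $g$. Summing over its paths,
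\begin{multline} \label{eq:phi}
    \Phi(g) \coloneqq \sum_{t=0}^\infty \gamma^t \sum_{s_0, \ldots, s_t \in \mathcal X^0} r(s_t, g_t(s_t)) \\
    \cdot \mu^0_0(s_0) \prod_{k=0}^{t-1} P^0(s_{k+1} \mid s_k, g_k(s_k)) \, .
\end{multline}
The $t$-th term is a finite sum of products of continuous functions of $g$. Its absolute value is at most $\gamma^t R$, as the path probabilities in the second line sum to one. The series thus converges uniformly, so $\Phi$ is continuous and $|\Phi| \leq \frac{R}{1-\gamma}$.

Given a profile $\boldsymbol \pi \in \Pi^N$, draw state-action pairs $z^i_t(s) \sim \mu_0 \otimes \pi^i_t(s)$ independently for all $i$, $t$ and $s$, and define the random table $\Gamma \in \mathcal K$ by
\begin{align*}
    \Gamma_t(s) \coloneqq \frac 1 N \sum_{i=1}^N \delta_{z^i_t(s)} \, .
\end{align*}
The two objectives differ only in where the expectation is taken.

\begin{lemma} \label{lem}
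Under Assumption~\ref{ass}, for all $N$ and $\boldsymbol \pi \in \Pi^N$,
\begin{align*}
    J^N(\boldsymbol \pi) = \mathbb E[\Phi(\Gamma)], \qquad J(\hat \pi) = \Phi(\mathbb E[\Gamma]) \, .
\end{align*}
\end{lemma}
\begin{proof}
By \eqref{eq:agents}, given the past and $x^{0,N}_t = s$, the distribution $\mathbb G^N_t$ has the law of $\Gamma_t(s)$. Summing over the paths of the environment in the $N$-agent system therefore gives
\begin{multline*}
    J^N(\boldsymbol \pi) = \sum_{t=0}^\infty \gamma^t \sum_{s_0, \ldots, s_t \in \mathcal X^0} \mathbb E \big[ r(s_t, \Gamma_t(s_t)) \big] \\
    \cdot \mu^0_0(s_0) \prod_{k=0}^{t-1} \mathbb E \big[ P^0(s_{k+1} \mid s_k, \Gamma_k(s_k)) \big] \, .
\end{multline*}
For a fixed path, $\Gamma_0(s_0), \ldots, \Gamma_t(s_t)$ are independent, so the product of the expectations is the expectation of the product. As \eqref{eq:phi} converges uniformly, the right side equals $\mathbb E[\Phi(\Gamma)]$. The second identity holds because $\mathbb E[\Gamma_t(s)] = \mu_0 \otimes \hat \pi_t(s)$, which is the table driving the mean field model under $\hat \pi$.
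\end{proof}

Bernstein's argument now applies to all profiles at once.

\begin{theorem} \label{thm}
Under Assumption~\ref{ass}, as $N \to \infty$,
\begin{align*}
    e_N \coloneqq \sup_{\boldsymbol \pi \in \Pi^N} \left| J^N(\boldsymbol \pi) - J(\hat \pi) \right| \to 0 \, .
\end{align*}
\end{theorem}
\begin{proof}
Each entry $\Gamma_t(s)(x,u)$ is an average of $N$ independent indicators. Its variance is at most $\frac{1}{4N}$, so its mean absolute deviation is at most $\frac{1}{2\sqrt N}$. Summing over the entries,
\begin{align*}
    \mathbb E \big[ d(\Gamma, \mathbb E[\Gamma]) \big] \leq \frac{c}{\sqrt N}, \qquad c \coloneqq \frac{|\mathcal X^0| |\mathcal X| |\mathcal U|}{2(1-\gamma)} \, .
\end{align*}
Let $\epsilon > 0$. Since $\Phi$ is continuous on the compact space $\mathcal K$, there is $\eta > 0$ such that $|\Phi(g) - \Phi(g')| \leq \epsilon$ whenever $d(g,g') \leq \eta$. By Lemma~\ref{lem} and Markov's inequality,
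\begin{align*}
    \left| J^N(\boldsymbol \pi) - J(\hat \pi) \right|
    &\leq \mathbb E \big[ \left| \Phi(\Gamma) - \Phi(\mathbb E[\Gamma]) \right| \big] \\
    &\leq \epsilon + \frac{2R}{1-\gamma} \cdot \frac{c}{\eta \sqrt N} \, .
\end{align*}
Neither $c$ nor $\eta$ depends on $N$ or $\boldsymbol \pi$. Hence $\limsup_{N} e_N \leq \epsilon$ for every $\epsilon > 0$.
\end{proof}

The three statements below are, in order, Theorem~1, Theorem~2 and Corollary~1 of \cite{cui}.

\begin{corollary} \label{cor}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
    \item[(i)] $\sup_{\pi \in \Pi} | J^N(\boldsymbol \pi^N(\pi)) - J(\pi) | \to 0$ as $N \to \infty$.
    \item[(ii)] $\sup_{\boldsymbol \pi \in \Pi^N} | J^N(\boldsymbol \pi) - J^N(\boldsymbol \pi^N(\hat \pi)) | \to 0$ as $N \to \infty$.
    \item[(iii)] For every $\epsilon > 0$ there is $N(\epsilon)$ such that $\boldsymbol \pi^N(\pi^*)$ is $\epsilon$-Pareto optimal for all $N > N(\epsilon)$ and all maximizers $\pi^* \in \Pi$ of $J$.
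\end{enumerate}
\end{corollary}
\begin{proof}
The average of $\boldsymbol \pi^N(\pi)$ is $\pi$, so the supremum in (i) is at most $e_N$. The two profiles in (ii) have the same average, so that supremum is at most $2 e_N$. For (iii), every profile satisfies
\begin{align*}
    J^N(\boldsymbol \pi) \leq J(\hat \pi) + e_N &\leq J(\pi^*) + e_N \\
    &\leq J^N(\boldsymbol \pi^N(\pi^*)) + 2 e_N,
\end{align*}
and $2 e_N \leq \epsilon$ for all large $N$.
\end{proof}

\textbf{Remark.} \textit{A variance bound and uniform continuity also appear in \cite{cui}, where they control a single time step inside each induction. A proof by the simulation lemma or by Bellman operators would need that same step for $r$ and $P^0$, followed by a perturbation estimate for the values. Here the step is applied to $\Phi$ itself and ends the proof, because Lemma~\ref{lem} accounts for the dynamics without any error. Like \cite{cui}, we obtain no explicit rate, which would require a modulus of continuity for $\Phi$.}

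\section{DYNAMIC PROGRAMMING PRINCIPLE}
The proof of approximate optimality is complete. It is also shown in \cite{cui} that a maximizer $\pi^*$ exists and can be chosen stationary. For completeness we include the textbook argument, cf. \cite{puterman}, for which we claim no novelty.

Let $Q(s,h)$ be the supremum of the mean field objective started at $x^0_0 = s$, over all $\pi \in \Pi$ with $\pi_0(s) = h$. For $v \colon \mathcal X^0 \to \mathbb R$, put
\begin{align*}
    q_v(s,h) \coloneqq r(s, \mu_0 \otimes h) + \gamma \sum_{s'} P^0(s' \mid s, \mu_0 \otimes h) \, v(s') \, .
\end{align*}

\begin{proposition}
Under Assumption~\ref{ass}, $Q$ is continuous and is the only bounded solution of the Bellman equation $Q = q_v$ with $v = \sup_{h} Q(\cdot, h)$. Choosing a maximizer of $Q(s, \cdot)$ in each state $s$ defines an optimal stationary policy.
\end{proposition}
\begin{proof}
Each $q_v(s, \cdot)$ is continuous on the compact set $\mathcal H$ and attains its maximum. The map $v \mapsto \max_h q_v(\cdot, h)$ is a $\gamma$-contraction in the maximum norm, so it has a unique fixed point $V$. Consequently, $q_V$ is the only bounded solution of the Bellman equation. For any policy $\pi$ started at $s$,
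\begin{align*}
    \mathbb E[r(x^0_t, \mathbb G_t)] = \mathbb E \big[ q_V(x^0_t, \pi_t(x^0_t)) - \gamma V(x^0_{t+1}) \big],
\end{align*}
so its objective equals
\begin{align*}
    q_V(s, \pi_0(s)) - \sum_{t=1}^\infty \gamma^t \, \mathbb E \big[ V(x^0_t) - q_V(x^0_t, \pi_t(x^0_t)) \big] \, .
\end{align*}
The terms of the series are nonnegative, and vanish if $\pi_t$ selects maximizers of $q_V$. Hence $Q = q_V$, no policy earns more than $V(s)$, and selecting maximizers at all times earns $V(s)$ from every $s$.
\end{proof}

\section{CONCLUSION}
We have reproved the approximate optimality results of \cite{cui} with the same hypotheses and the same uniformity over asymmetric, time-dependent policies. Once the agents draw their choices in advance, the dynamic limit theorem reduces to the weak law of large numbers and the uniform continuity of one function. The representation uses that agent states are resampled at every step, as they are in \cite{cui}. It could be interesting to see how far tables indexed by whole environment histories carry the argument towards dynamic agent states and partial observations.

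\end{document}
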